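# Temporal–Difference Learning Without an Average Cost Estimate: Lower Bounds for a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Average cost TD(λ), with $K$ basis functions that do not span the constants, adapts $K$ weights and an estimate of the average cost. We ask whether the estimate can be dropped. We consider time–invariant stochastic approximation rules, locally Lipschitz in the weights and otherwise arbitrary, that see only the weights and the features and costs of the last $m$ transitions. No such rule finds the correct weights on all finite irreducible aperiodic chains with a representable differential cost function. For fixed $K$ and mixing time at most $\tau$, a window of order $\tau$ is necessary and sufficient. When costs may depend on transitions, every representable problem has a mirror image on which the mean dynamics run backward, for every rule with window $m$ that always has the correct weights as an equilibrium. We also prove an instability result for linear rules with fading memory. For stable scalar linear traces and a serially uncorrelated feature, we find the sharp constant in the trade–off between approximation error and sensitivity to a fixed average cost estimate.

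## 1 Introduction

Temporal–difference learning (Sutton, 1988) fits a combination of basis functions to the future costs of a Markov chain while following one trajectory. In a discounted problem, the weights are the only quantities that have to be learned. The average cost algorithm of Tsitsiklis and Van Roy (1997) learns one more, an estimate $\mu_t$ of the average cost $\mu^*$. When some differential cost function is representable, the algorithm finds it on every finite irreducible aperiodic chain, with no knowledge of the mixing time.

The same paper examines what happens when $\mu_t$ is frozen at a value $\mu$. The weights still converge, but the error bound acquires a term proportional to $|\mu-\mu^*|/(1-\lambda)$. The term vanishes if the basis functions have zero steady–state mean, which the authors point out is hard to arrange.

There is a tempting way around this difficulty. The difference of two successive feature vectors has zero mean on every chain. If it is used as the eligibility vector, the average cost cancels from the mean update, and many other constructions have the same effect. We show that this cancellation is incompatible with convergence on all chains. Our contributions are as follows.

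1. We prove that no time–invariant, locally Lipschitz rule based on the $K$ weights and a finite window of features and costs solves all representable problems. This remains true if $\mu^*$ is known to any positive accuracy.

2. Allowing costs to depend on transitions, we construct for each representable problem and each window length a second problem that reverses the mean dynamics. One construction serves for all rules that always have the correct weights as an equilibrium.

3. We show that the shortest window that handles all chains with mixing time at most $\tau$ lies between $\tau/3-3-\lceil\log_2K\rceil$ and $8\tau$.

4. We treat linear rules with unbounded but fading memory. For stable scalar linear traces on serially uncorrelated features, we show that the factor $1/(1-\lambda)$ can be improved only by a constant at equal approximation quality, and we identify the best constant.

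Later work retains an auxiliary quantity in some form. Wan, Naik, and Sutton (2021), Zhang, Zhang, and Maguluri (2021), and Kim, Cho, and Laber (2025) adapt an average cost estimate. Relative value methods (Abounadi, Bertsekas, and Borkar, 2001) store it in the otherwise redundant constant direction of a look–up table.

The closest work is that of Tian, Chen, Paschalidis, and Olshevsky (2026). They solve a related projected equation with $K$ weights alone by sampling two independent trajectories. For one trajectory, they identify a double sampling obstacle and add a second adapted vector. The lower bounds of Mou, Pananjady, and Wainwright (2020), Duan and Wainwright (2022), and Amortila, Jiang, and Szepesvári (2023) concern approximation factors and statistical error, and do not restrict what an algorithm stores. We know of no earlier proof that an auxiliary quantity is needed.

Several ingredients come from other fields. Removing an unknown constant by differencing is standard for panel data (Anderson and Hsiao, 1981), and Bonhomme (2012) develops a nonlinear version. The resulting linear instruments are known to weaken near a random walk (Blundell and Bond, 1998). Our main example is a discrete form of the moving sum process of Slepian (1961). Its analysis is related to the representation of finite exchangeable sequences as signed mixtures of independent ones (Kerns and Székely, 2006).

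Section 2 defines the class of rules, and Section 3 proves the impossibility result. Section 4 constructs the mirror problems. Section 5 gives the upper bound on the window, and Section 6 deals with unbounded memory. Section 7 concludes.

## 2 Update Rules with a Finite Window

A *problem* consists of a finite Markov chain $i_t$ with transition matrix $P$, feature vectors $\phi(i)\in\Re^K$, and costs $g(i,j)$. We write $\phi_t=\phi(i_t)$ and $g_t=g(i_t,i_{t+1})$. The problem has *state costs* if $g(i,j)$ does not depend on $j$. Random costs with finitely many values are also covered, by recording the latest cost in the state.

Let $\Phi$ be the matrix with rows $\phi(i)'$, and let $e$ be the vector of ones. Every problem is required to satisfy the two assumptions of Tsitsiklis and Van Roy (1997), which we state in an equivalent form.

**Assumption 1** *The chain is irreducible and aperiodic.*

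**Assumption 2** *If $\Phi r$ is a multiple of $e$, then $r=0$. Equivalently, the affine hull of the feature vectors is $\Re^K$.*

Let $\pi$ be the invariant distribution, $D=\mathrm{diag}(\pi)$, and $\|J\|_D^2=J'DJ$. Steady–state expectation is denoted by $E_0$, and $\mu^*=E_0[g_t]$. With $\bar g(i)=E[g_t\mid i_t=i]$, let $J^*$ solve $J^*=\bar g-\mu^*e+PJ^*$ and $\pi'J^*=0$. The error of a weight vector is

$$\mathrm{err}(r)=\min_{c\in\Re}\|\Phi r-J^*-ce\|_D .$$

A problem is *exact*, with *solution* $r^*$, if $\mathrm{err}(r^*)=0$. This holds if and only if

$$E\big[g_t+(\phi_{t+1}-\phi_t)'r^*\mid i_t=i\big] \tag{1}$$

is the same for all $i$. The common value is then $\mu^*$. The solution is unique by Assumption 2.

For $m\ge1$, the *window* at time $t$ is the record of the last $m$ transitions,

$$Y_t=(\phi_{t-m+1},g_{t-m+1},\ldots,\phi_t,g_t,\phi_{t+1}).$$

We let the trajectory start early enough for $Y_0$ to be defined. A *rule with window $m$* is a function $F$ with values in $\Re^K$ such that $F(r,y)$ is locally Lipschitz in $r$ for each $y$. Its dependence on $y$ is unrestricted. It generates the iteration

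$$r_{t+1}=r_t+\gamma_tF(r_t,Y_t). \tag{2}$$

**Assumption 3** *The step sizes are deterministic, positive, and nonincreasing, with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$.*

The *mean field* of the rule on a problem $\mathcal M$ is $\bar F_{\mathcal M}(r)=E_0[F(r,Y_t)]$. We use two notions of correctness for an exact problem.

- The rule is *unbiased* on $\mathcal M$ if $\bar F_{\mathcal M}(r^*)=0$.
- The rule *solves* $\mathcal M$ if there is a step size sequence satisfying Assumption 3 such that, for this sequence and each of its tails, $r_t\to r^*$ with probability 1 from every $r_0$.

The step sizes may thus be chosen with knowledge of the problem. With one additional adapted scalar, TD(0) solves every exact problem using $m=1$. This is Theorem 1 of Tsitsiklis and Van Roy (1997), together with the extension to transition costs noted in their conclusion.

## 3 Impossibility Result

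Our counterexample is a shift register. Let $\xi_t$ be independent and uniformly distributed on $\{0,1\}^K$. The problem $\mathcal R_m$ has

$$i_t=(\xi_{t-m+1},\ldots,\xi_t),\qquad \phi_t=\xi_{t-m+1}+\cdots+\xi_t,\qquad g_t=0 .$$

It is exact with solution $0$, and it reaches steady state in $m$ steps: $P^m=e\pi'$.

**Theorem 1** *Let $K,m\ge1$ and $\varepsilon\in(0,\infty]$, and put $\tau_m=3(m+3+\lceil\log_2K\rceil)$. Let $\mathcal C$ be the class of exact problems with $K$ features, state costs satisfying $|g|<\varepsilon$, and mixing time at most $\tau_m$.*

*(a) If a rule with window $m$ is unbiased on every problem in $\mathcal C$, then $\bar F_{\mathcal R_m}(r)=0$ whenever $\|r\|_1<2\varepsilon$.*

*(b) No rule with window $m$ solves every problem in $\mathcal C$.*

Here and below, the *mixing time* is the least $t\ge1$ with $\max_i\sum_j|P^t(i,j)-\pi(j)|\le1/2$.

For $\varepsilon=\infty$, part (a) says that every weight vector is an equilibrium on the register. For small $\varepsilon$, the fixed estimate $\mu=0$ is within $\varepsilon$ of $\mu^*$ throughout $\mathcal C$, and it can be built into $F$. An accurate fixed estimate therefore does not escape the theorem.

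### 3.1 Preview of Proof

Suppose the features perform a random walk with constant drift $v$ and the costs are zero. Then every $r$ makes expression (1) constant, with value $r'v$. A rule that does not know the average cost has no reason to move away from $r$.

We confine such a walk to a box and choose costs on the boundary so that a prescribed $r$ is the solution. As the drift varies, unbiasedness becomes the vanishing of a Laurent polynomial. The constant term of this polynomial involves only paths that avoid the boundary, and it is a multiple of $\bar F_{\mathcal R_m}(r)$.

Subsection 3.2 constructs the walks. Subsection 3.3 relates the mean field to the iterates, and Subsection 3.4 combines the two.

### 3.2 Preliminaries

Fix $r\in\Re^K$ and $p\in(0,1)^K$. The problem $\mathcal T(r,p)$ has states $x\in\{-1,0,\ldots,m+1\}^K$ and features $\phi(x)=x$. A transition takes $x$ to $x+a-b$, where the coordinates of $a,b\in\{0,1\}^K$ are drawn independently as follows.

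- The bit $b(k)$ equals 1 with probability $p_k$.
- The bit $a(k)$ is fair if $0\le x(k)\le m$. It equals 1 if $x(k)=-1$, and 0 if $x(k)=m+1$.

The state cost is

$$g(x)=\sum_{k=1}^K r(k)\Big(\tfrac12-E[a(k)\mid x]\Big).$$

It vanishes on $\{0,\ldots,m\}^K$, is bounded in magnitude by $\|r\|_1/2$, and does not depend on $p$.

Let $s_k=p_k/(1-p_k)$, and write $s^x=\prod_ks_k^{x(k)}$. Let $\chi(x)=2^{-l}$, where $l$ is the number of coordinates of $x$ equal to $-1$ or $m+1$.

**Lemma 1** *The problem $\mathcal T(r,p)$ satisfies Assumptions 1 and 2 and is exact with solution $r$. Its invariant distribution is proportional to $\chi(x)s^{-x}$.*

**Proof:** The coordinates are independent irreducible birth–death chains with positive holding probabilities, which gives Assumption 1. Assumption 2 is clear. Expression (1), evaluated at $r$, equals $\sum_kr(k)(\frac12-p_k)$ at every state.

From a point of $\{0,\ldots,m\}$, coordinate $k$ moves up with probability $(1-p_k)/2$ and down with probability $p_k/2$. It leaves $-1$ with probability $1-p_k$ and leaves $m+1$ with probability $p_k$. The stated weights satisfy detailed balance for these probabilities. **q.e.d.**

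**Lemma 2** *For all $p$ in a nonempty open subset of $(0,1)^K$, the mixing time of $\mathcal T(r,p)$ is at most $\tau_m$.*

**Proof:** Consider first the limiting chain with $p=(1,\ldots,1)$. Each coordinate is nonincreasing, and it decreases with probability at least $1/2$ per step until it is absorbed at $-1$. Let $N$ be binomial with parameters $\tau_m$ and $1/2$. The probability that a given coordinate has not been absorbed by time $\tau_m$ is at most

$$\Pr(N\le m+1)\le2^{m+1}E[2^{-N}]=2^{m+1}(3/4)^{\tau_m}<\frac1{4K},$$

since $(3/4)^3<1/2$. Every row of $P^{\tau_m}$ is therefore at $\ell_1$ distance less than $1/2$ from the point mass at $(-1,\ldots,-1)$.

The matrix $P^{\tau_m}$ is continuous in $p$. By Lemma 1, the invariant distribution tends to the same point mass as $p\to(1,\ldots,1)$. The claim follows for all $p$ close enough to this limit. **q.e.d.**

### 3.3 A Result on Stochastic Approximation

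The next lemma uses the standard decomposition of Markov noise through Poisson's equation (Benveniste, Métivier, and Priouret, 1990).

**Lemma 3** *Fix a rule and a problem, with mean field $\bar F$, and let Assumption 3 hold.*

*(a) If $r_t$ converges to a given vector $\bar r$ with positive probability, then $\bar F(\bar r)=0$.*

*(b) Suppose that $\bar F$ vanishes on a closed ball $B$ of radius $\delta>0$ centered at $r_0$. Then there is a constant $C$, independent of the step sizes, such that*

$$\Pr(r_t\in B\text{ for all }t)\ge1-C\sum_t\gamma_t^2 .$$

**Proof:** The process $X_t=(i_{t-m+1},\ldots,i_{t+1})$ is a finite irreducible aperiodic chain that determines $Y_t$. Let $Q$ be its transition matrix, write $F(r,X_t)$ for $F(r,Y_t)$, and set

$$u(r,\cdot)=\sum_{k\ge0}Q^k\big(F(r,\cdot)-\bar F(r)\big).$$

This is a fixed linear transformation of $F(r,\cdot)$, so it is locally Lipschitz in $r$. We have

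$$F(r,X_t)-\bar F(r)=\big[u(r,X_{t+1})-(Qu)(r,X_t)\big]+\big[u(r,X_t)-u(r,X_{t+1})\big]. \tag{3}$$

For (a), put $r=\bar r$ in (3), multiply by $\gamma_t$, and sum. The first brackets give a martingale that is bounded in $L^2$. The second brackets have bounded partial sums, by summation by parts. On the event $r_t\to\bar r$, we also have $F(r_t,X_t)-F(\bar r,X_t)\to0$. Almost surely on that event,

$$r_T-r_0=\big(\bar F(\bar r)+o(1)\big)\sum_{t<T}\gamma_t .$$

The left side is bounded and the sum diverges, so $\bar F(\bar r)=0$.

For (b), let $\Gamma=\sum_t\gamma_t^2$ and let $\sigma$ be the first time that $r_t\notin B$. Apply (3) with $r=r_t$ for $t<\sigma$. The first brackets, weighted by $\gamma_t$, give a stopped martingale with second moment at most $C_1\Gamma$. For $1\le T\le\sigma$, the second brackets sum to

$$\gamma_0u(r_0,X_0)-\gamma_{T-1}u(r_{T-1},X_T)+\sum_{t=1}^{T-1}\big[\gamma_tu(r_t,X_t)-\gamma_{t-1}u(r_{t-1},X_t)\big].$$

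On $B$, the function $u$ is bounded and Lipschitz and $F$ is bounded. The displayed quantity therefore has norm at most $C_2(\gamma_0+\Gamma)\le C_2(\sqrt\Gamma+\Gamma)$.

When $\Gamma$ is small, this is less than $\delta/2$. An exit from $B$ then requires the martingale to reach norm $\delta/2$, which by Doob's inequality has probability at most $4C_1\Gamma/\delta^2$. Larger values of $\Gamma$ are covered by increasing $C$. **q.e.d.**

### 3.4 Proof of Theorem 1

Fix $r$ with $\|r\|_1<2\varepsilon$. By Lemmas 1 and 2, $\mathcal T(r,p)$ belongs to $\mathcal C$ for an open set of $p$.

A window of this problem is generated by an initial state $x$ and draws $a_1,b_1,\ldots,a_m,b_m$. Let $G(x,\mathbf b)$ be the conditional expectation of $F(r,Y)$ given $x$ and $\mathbf b=(b_1,\ldots,b_m)$. It does not depend on $p$, because $p$ enters neither the costs nor the mechanism that draws the $a_j$.

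The probability of $\mathbf b$ is $s^{b_1+\cdots+b_m}\prod_k(1-p_k)^m$. By Lemma 1, unbiasedness on $\mathcal T(r,p)$ is the equation

$$\sum_x\sum_{\mathbf b}\chi(x)\,G(x,\mathbf b)\,s^{\,b_1+\cdots+b_m-x}=0 .$$

The left side is a Laurent polynomial in $s$ that vanishes on an open set, so all its coefficients vanish. The constant coefficient gives

$$\sum_{\mathbf b}G(b_1+\cdots+b_m,\mathbf b)=0, \tag{4}$$

since $\chi=1$ on $\{0,\ldots,m\}^K$.

Consider a path that contributes to (4). After $j$ steps its state is

$$a_1+\cdots+a_j+b_{j+1}+\cdots+b_m\in\{0,\ldots,m\}^K .$$

The path never meets the boundary. Its costs are therefore zero, and the $a_j$ are independent and uniform. These are exactly the observations of the register $\mathcal R_m$ when it initially holds $b_1,\ldots,b_m$, oldest first, and then receives $a_1,\ldots,a_m$. The left side of (4) is thus $2^{Km}\bar F_{\mathcal R_m}(r)$, which proves (a).

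For (b), suppose that a rule solves every problem in $\mathcal C$. By Lemma 3(a) it is unbiased on $\mathcal C$, so its mean field on $\mathcal R_m$ vanishes near the origin. Choose a closed ball in that neighborhood that excludes the origin, and start at its center. Lemma 3(b), applied to a late enough tail of the step size sequence, shows that the iterates stay in the ball with positive probability. This is a contradiction, since $\mathcal R_m\in\mathcal C$ and its solution is $0$. **q.e.d.**

## 4 Reversing the Mean Field

On the register, an unbiased rule stalls. We now show that it can also be driven away from any prescribed solution. In this section, costs may depend on transitions.

**Theorem 2** *Let $\mathcal M$ be an exact problem and let $m\ge1$. There are exact problems $\mathcal M^0$ and $\mathcal M^-$, with the same solution and average cost as $\mathcal M$, and a number $\kappa>0$, with the following property. Every rule with window $m$ that is unbiased on all exact problems satisfies*

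$$\bar F_{\mathcal M^0}(r)=0\qquad\text{and}\qquad\bar F_{\mathcal M^-}(r)=-\kappa\,\bar F_{\mathcal M}(r)\qquad\text{for all }r\in\Re^K .$$

The differential equation associated with $\mathcal M^-$ is that of $\mathcal M$ run backward. If the solution attracts on $\mathcal M$, it repels on $\mathcal M^-$. The mirror problem is chosen before the rule.

### 4.1 A Problem with Zero Mean Field

Let $r^*$ and $\mu^*$ be the solution and average cost of $\mathcal M$. Let $\nu$ be the steady–state law of the residual

$$g_t-\mu^*+(\phi_{t+1}-\phi_t)'r^* . \tag{5}$$

It has finite support and mean zero. Let $\mathcal A\subset\Re^K$ consist of all vectors $\phi(i)$ and all differences $\phi(i)-\phi(j)$, including $0$.

The problem $\mathcal M^0$ is a register holding the last $m$ terms of an independent sequence that is uniform on $\mathcal A$. Its feature vector is the sum of the contents. When $a$ enters and $b$ leaves, the cost is

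$$\mu^*-(a-b)'r^*+\zeta, \tag{6}$$

where $\zeta$ is an independent draw from $\nu$. Assumptions 1 and 2 hold, and the problem is exact with solution $r^*$ and average cost $\mu^*$.

**Lemma 4** *A rule with window $m$ that is unbiased on all exact problems has $\bar F_{\mathcal M^0}\equiv0$.*

**Proof:** Fix $r$ and a strictly positive probability vector $p$ on $\mathcal A$. We use a closed queueing network (Gordon and Newell, 1967) with $m$ customers and one station for each element of $\mathcal A$. The state is the occupancy vector $n$, and the feature vector is $\sum_an_a\,a$.

At each step, draw independently $a$ uniform on $\mathcal A$, $b$ with law $p$, and $\zeta$ with law $\nu$. If $n_b\ge1$, move a customer from $b$ to $a$ and charge (6). If $n_b=0$, stay in place and charge (6) plus $(a-b)'r$. In both cases,

$$g_t+(\phi_{t+1}-\phi_t)'r=\mu^*+(a-b)'(r-r^*)+\zeta .$$

The mean of the right side does not depend on the state, so the problem is exact with solution $r$. The chain is irreducible and has self–transitions, and its features include every $m\phi(i)$. Assumptions 1 and 2 therefore hold. Detailed balance shows that the invariant distribution is proportional to $\prod_ap_a^{-n_a}$.

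Let $G(n,\mathbf b)$ be the conditional expectation of $F(r,Y)$ given the initial state $n$ and the draws $\mathbf b=(b_1,\ldots,b_m)$. It does not depend on $p$. Unbiasedness gives

$$\sum_n\sum_{\mathbf b}G(n,\mathbf b)\,p_{b_1}\cdots p_{b_m}\prod_ap_a^{-n_a}=0 .$$

This Laurent polynomial is homogeneous of degree zero. It therefore vanishes on the whole positive orthant, and its constant coefficient is zero.

That coefficient collects the pairs in which $n$ is the occupancy vector of $b_1,\ldots,b_m$. For such pairs no move is refused, and the observations are those of $\mathcal M^0$ started with contents $\mathbf b$. The coefficient equals $|\mathcal A|^m\bar F_{\mathcal M^0}(r)$. **q.e.d.**

### 4.2 Proof of Theorem 2

Let $\omega$ and $\omega^0$ be the steady–state laws of the window in $\mathcal M$ and $\mathcal M^0$.

Every window in the support of $\omega$ is in the support of $\omega^0$. Indeed, features $x_0,\ldots,x_m$ are produced by taking $b_1=x_0$ and $a_1=x_1$, followed by $b_j=0$ and $a_j=x_j-x_{j-1}$ for $j\ge2$. The required residuals lie in the support of $\nu$. Hence, for small $\kappa>0$,

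$$\omega^-=(1+\kappa)\,\omega^0-\kappa\,\omega$$

is a probability distribution with the same support as $\omega^0$.

Call the first $m-1$ transitions of a window its *prefix* and the last $m-1$ its *suffix*. For $m=1$, these are single feature vectors. Both $\omega$ and $\omega^0$ have the following properties.

(i) The prefix and the suffix have the same distribution.

(ii) The residual (5) of the last transition has zero conditional mean given the prefix.

Both properties are linear constraints on the law, so they hold for $\omega^-$.

Take the windows in the support of $\omega^-$ as the states of $\mathcal M^-$. From state $y$, draw the next state from $\omega^-$ conditioned on its prefix being the suffix of $y$. The feature vector of a state is its last feature vector. The cost of a transition is the last cost recorded in the new state.

By (i), this chain is well defined and has $\omega^-$ as an invariant distribution. Its last $m$ observed transitions spell out its current state, so its window law is $\omega^-$. By (ii), it satisfies the exactness condition with $r^*$ and $\mu^*$.

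Every sequence of successive windows that can occur in $\mathcal M^0$ is a possible path of $\mathcal M^-$. Windows of $\mathcal M^0$ that are at least $2m$ steps apart are independent. Any two states of $\mathcal M^-$ are therefore joined by paths of every length at least $2m$, which gives Assumption 1. The feature vectors are those of $\mathcal M^0$, which gives Assumption 2.

Finally, the mean field is linear in the window law. By Lemma 4,

$$\bar F_{\mathcal M^-}=(1+\kappa)\bar F_{\mathcal M^0}-\kappa\bar F_{\mathcal M}=-\kappa\bar F_{\mathcal M}.$$

**q.e.d.**

## 5 Windows and Mixing Times

Theorem 1 shows that a rule solving all exact problems with mixing time at most $\tau$ must have

$$m>\tau/3-3-\lceil\log_2K\rceil .$$

We now show that the order of $\tau$ is correct. Let $q$ be a polynomial of degree $m$ with a double root at 1, and write $q(x)=(1-x)\sum_{k<m}w_kx^k$. Then $\sum_kw_k=0$. Consider the rule

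$$F(r,Y_t)=\Big(\sum_{k=0}^{m-1}w_k\phi_{t-k}\Big)\big(g_t+(\phi_{t+1}-\phi_t)'r\big). \tag{7}$$

**Theorem 3** *Rule (7) is unbiased on every exact problem. Under Assumptions 1–3, it converges with probability 1 to a limit $\bar r$ in each of the following cases, whether or not the problem is exact.*

*(a) The mixing time is at most $\tau$ and $q(x)=(1-x^{4\tau})^2$. Here $m=8\tau$ and $\mathrm{err}(\bar r)\le2\min_r\mathrm{err}(r)$.*

*(b) $P^L=e\pi'$ and $q(x)=1-(L+1)x^L+Lx^{L+1}$. Here $m=L+1$ and $\mathrm{err}(\bar r)=\min_r\mathrm{err}(r)$.*

Part (b) shows that Theorem 1(a) is sharp to a single transition. On $\mathcal R_L$, every rule with window $L$ that is unbiased on all exact problems has zero mean field. With window $L+1$, one such rule finds the best approximation on every chain that reaches steady state in $L$ steps.

**Proof:** Let $\overline\Phi=(I-e\pi')\Phi$, which has full column rank by Assumption 2. We substitute $\bar g=\mu^*e+(I-P)J^*$ and use $\sum_kw_k=0$, $q(P)e=0$, and $\pi'q(P)=0$. This gives

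$$\bar F(r)=\Phi'D\sum_kw_kP^k\big(\bar g+(P-I)\Phi r\big)=\overline\Phi'D\,q(P)\,(J^*-\overline\Phi r). \tag{8}$$

Unbiasedness follows.

Let $\rho$ be the $D$–norm of $I-q(P)$ on the subspace $\{J:\pi'J=0\}$, and suppose that $\rho<1$. Then the matrix $-\overline\Phi'Dq(P)\overline\Phi$ is negative definite.

We use the following special case of Proposition 4.8 of Bertsekas and Tsitsiklis (1996). Let $X_t$ be a finite irreducible aperiodic chain, let Assumption 3 hold, and let $E_0[A(X_t)]$ be negative definite. Then the iteration $r_{t+1}=r_t+\gamma_t(A(X_t)r_t+b(X_t))$ converges with probability 1 to the zero of its mean field. Taking $X_t$ as in Lemma 3, we obtain convergence to the zero $\bar r$ of (8).

The error is bounded by the Pythagorean argument of Tsitsiklis and Van Roy (1997). Let $\overline\Pi$ be the $D$–orthogonal projection onto the range of $\overline\Phi$, and let $\Delta=\overline\Phi\bar r-J^*$. Equation (8) gives $\overline\Pi\Delta=\overline\Pi(I-q(P))\Delta$. Hence

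$$\mathrm{err}(\bar r)^2=\|\overline\Pi\Delta\|_D^2+\min_r\mathrm{err}(r)^2\le\rho^2\,\mathrm{err}(\bar r)^2+\min_r\mathrm{err}(r)^2 .$$

In case (b), $\rho=0$. In case (a), the operator $P^{4\tau}-e\pi'=(P^\tau-e\pi')^4$ has norm at most $1/16$ on $L^\infty$ and at most 2 on $L^1(\pi)$. By interpolation, its $D$–norm is at most $8^{-1/2}$. Thus $\rho\le2\cdot8^{-1/2}+1/8<0.84$, and $(1-\rho^2)^{-1/2}<2$. **q.e.d.**

## 6 Fixed Estimates and Unbounded Memory

The eligibility vector of TD(λ) depends on the whole past, so it is not a function of a finite window. In this section we allow such dependence for rules that are linear in the weights and costs. The rule is supplied with a fixed estimate $\mu$, and mean fields are computed along a two–sided stationary trajectory.

### 6.1 Linear Rules with Fading Memory

In this subsection, all features lie in the closed unit ball $\mathcal B$. Let $h_t=(\phi_{t+1},\phi_t,\ldots)$, and consider the update direction

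$$A(h_t)\,r+\sum_{k\ge0}B_k(h_t)\,(g_{t-k}-\mu). \tag{9}$$

The matrix $A$ and the vectors $B_k$ may be any continuous functions on $\mathcal B^{\mathbb N}$, with the product topology, such that $\sum_k\sup\|B_k\|<\infty$. This includes TD(λ) with a fixed estimate, nonlinear eligibility vectors, and features centered by an exponential moving average.

**Theorem 4** *Suppose that (9) is unbiased on every exact problem with $\mu^*=\mu$, where costs may depend on transitions.*

*(a) There is a continuous function $Z$ such that, with $z_t=Z(\phi_t,\phi_{t-1},\ldots)$, the mean field on every problem is*

$$\bar F(r)=E_0\big[z_t\big(g_t-\mu+(\phi_{t+1}-\phi_t)'r\big)\big].$$

*(b) Suppose that, for some $\mu_1\ne\mu$, the rule is also unbiased on every exact problem with $\mu^*=\mu_1$. Then either its mean field is identically zero on every problem, or $E_0[A(h_t)]$ has an eigenvalue with positive real part on some exact problem with $\mu^*=\mu$.*

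**Proof:** Let $z_t=\sum_kB_k(h_{t+k})$. This is a uniformly continuous function of the two–sided feature sequence. By stationarity,

$$\bar F(r)=E_0[A(h_t)]\,r+E_0[z_t(g_t-\mu)].$$

For any chain and any $r$, the costs $g_t=\mu-(\phi_{t+1}-\phi_t)'r$ define an exact problem with solution $r$ and average cost $\mu$. Unbiasedness gives

$$E_0[A(h_t)]=E_0[z_t(\phi_{t+1}-\phi_t)'] . \tag{10}$$

To finish (a), we show that $z_t$ does not depend on future features. Fix a past $(\ldots,x_{-1},x_0)$ and two futures. Build a chain that runs through $x_{-n},\ldots,x_0$, tosses a fair coin, and runs through the first $n$ terms of the selected future. It then returns to the start through $K+1$ states with affinely independent features, one of which has a self–transition.

Charge $\mu+1$ or $\mu-1$ on the transition at which the coin is tossed, according to the outcome, and $\mu$ elsewhere. This problem is exact with solution 0 and average cost $\mu$. Unbiasedness says that the conditional mean of $z_t$ at the toss is the same for both outcomes. Letting $n\to\infty$ and using uniform continuity, we find that both futures give the same value of $z_t$.

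For (b), constant costs equal to $\mu_1$ show that $E_0[z_t]=0$ on every chain. Confining the features to a shrinking neighborhood of a point $x$ yields $Z(x,x,\ldots)=0$.

Suppose that $Z$ is not identically zero. By continuity, there are interior points $x_0,\ldots,x_n$ of $\mathcal B$ such that

$$v=Z(x_n,\ldots,x_1,x_0,x_0,\ldots)\ne0 .$$

Take $n$ minimal, so that $n\ge1$. Arrange states in a directed cycle with features

$$x_0,\ x_1,\ \ldots,\ x_n,\ x_n+\delta v,\ y_0,\ \ldots,\ y_K,$$

where $\delta>0$ is small and the $y_j$ are affinely independent. The states carrying $x_1,\ldots,x_n$ are left after one step. Each of the others is left with probability $\eta\in(0,1)$ per step. All costs equal $\mu$, so the problem is exact.

Every edge of the cycle is traversed with the same steady–state frequency, and self–transitions contribute nothing to (10). The trace of (10) is therefore a positive multiple of

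$$\sum_{\text{edges}}E_0\big[z_t'(\phi_{t+1}-\phi_t)\mid\text{the edge is traversed at time }t\big].$$

As $\eta\to0$, the most recent holding time tends to infinity in probability. The conditional mean of $z_t$ then tends to $v$ on the edge leaving $x_n$. On every other edge it tends to zero, either by minimality of $n$ or because $Z$ vanishes on constant sequences. The sum tends to $\delta\|v\|^2>0$. For small $\eta$ the trace is positive, and so is the real part of some eigenvalue. **q.e.d.**

### 6.2 The Price of a Fixed Estimate

We now quantify the dependence on $\mu$ for scalar linear traces,

$$z_t=\sum_{k\ge0}w_k\phi_{t-k},\qquad\sum_k|w_k|<\infty,\qquad w_0=1,$$

with the mean field of Theorem 4(a). Call the trace *stable* if $E_0[z_t(\phi_{t+1}-\phi_t)']$ has no eigenvalue with positive real part on any problem.

We measure performance on *white* problems. These have $K=1$, and in steady state the $\phi_t$ are uncorrelated with unit variance. The feature decorrelates at once, although the chain may mix slowly. Put $c_k=w_k-w_{k-1}$, with $w_{-1}=0$, and define

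$$V=\sum_{k\ge1}c_k^2,\qquad M=\sum_{k\ge0}w_k .$$

**Theorem 5** *(a) On every white problem, the mean field has a unique zero $\bar r$, and*

$$\mathrm{err}(\bar r)\le\sqrt{1+V}\,\min_r\mathrm{err}(r)+|M|\,\big|E_0[\phi_t]\big|\,|\mu-\mu^*| .$$

*Neither coefficient can be reduced.*

*(b) Every stable trace satisfies $M\ge1/2$ and*

$$MV\ge\frac{32}{9\pi^2}\approx0.36 .$$

*The last constant is the best possible.*

For TD(λ), we have $M=1/(1-\lambda)$ and $MV=1/(1+\lambda)$. As $\lambda\uparrow1$, a stable trace with the same approximation factor can thus lower the sensitivity by at most about 28 percent. Without stability there is no such restriction, since $M=0$ is compatible with arbitrarily small $V$.

**Proof of (a):** Let $\bar\phi=\phi-E_0[\phi_t]$, and write $J^*=\hat r\bar\phi+H$, with $H$ orthogonal to $\bar\phi$. Then $\mathrm{err}(r)^2=(r-\hat r)^2+\|H\|_D^2$.

The slope of the mean field is $-w_0=-1$, so $\bar r=E_0[z_t(g_t-\mu)]$. By Poisson's equation and stationarity,

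$$E_0[z_t(g_t-\mu^*)]=E_0[(z_t-z_{t-1})J^*(i_t)].$$

Since $z_t-z_{t-1}=\sum_kc_k\bar\phi_{t-k}$, we obtain

$$\bar r-\hat r=E_0\Big[H(i_t)\sum_{k\ge1}c_k\bar\phi_{t-k}\Big]+M\,E_0[\phi_t]\,(\mu^*-\mu).$$

The Cauchy–Schwarz and triangle inequalities give the bound.

The second coefficient is attained when $H=0$. For the first, let the state hold the last $n+1$ terms of a sequence of independent fair signs $\bar\phi_t$. Take $H=\sum_{k=1}^nc_k\bar\phi_{t-k}$ and state costs $\mu e+(I-P)H$, and let $n\to\infty$.

**Proof of (b):** Let $f(\theta)=\sum_kc_k\cos k\theta$. For $K=1$, the slope of the mean field is $-\sum_kc_kE_0[\phi_{t-k}\phi_t]$.

Take $\theta=2\pi j/n\in(0,\pi)$ and a directed cycle of $n$ states with $\phi(i)=\cos\theta i$ and a small holding probability. As that probability tends to zero, the slope tends to $-f(\theta)/2$. Stability and continuity therefore imply $f\ge0$. We also have

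$$\frac1\pi\int_0^\pi f\,d\theta=1,\qquad V=\frac2\pi\int_0^\pi(f-1)^2\,d\theta .$$

The next step is an integral constraint of the kind studied by Bode (1945). For $0<\rho<1$, Poisson's integral formula gives

$$\sum_kw_k\rho^k=\frac{1+\rho}{\pi}\int_0^\pi\frac{f(\theta)}{1-2\rho\cos\theta+\rho^2}\,d\theta .$$

Set $s=2\sin(\theta/2)$ and $u=2\tan(\theta/2)$, so that $s^{-2}=\frac14+u^{-2}$. Letting $\rho\uparrow1$ and applying Fatou's lemma,

$$M\ge\frac2\pi\int_0^\pi\frac f{s^2}\,d\theta=\frac12+\frac2\pi\int_0^\pi\frac f{u^2}\,d\theta . \tag{11}$$

In particular, $M\ge1/2$.

For $b>0$, let $\psi(u)$ be the minimum of $(y-1)^2+2b^2y/u^2$ over $y\ge0$. It equals 1 for $u\le b$ and $2b^2/u^2-b^4/u^4$ for $u\ge b$. Thus $\int_0^\infty\psi\,du=8b/3$ and $\psi\le2b^2/u^2$. Since $du=(1+u^2/4)\,d\theta$,

$$\int_0^\pi\psi\,d\theta\ge\frac{8b}3-\frac{\pi b^2}2 .$$

Combining this with (11),

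$$V+2b^2M\ge b^2+\frac2\pi\int_0^\pi\psi\,d\theta\ge\frac{16b}{3\pi}.$$

The choice $b=4/(3\pi M)$ proves the inequality.

To see that the constant is sharp, take $f=(1-b^2/s^2)_+/N_b$ for small $b$, where $N_b=1-O(b)$ makes the mean of $f$ equal to one. Define $w_k$ by the orthogonal expansion

$$f(\theta)/s=\sum_{k\ge0}w_k\sin\big((k+\tfrac12)\theta\big),\qquad0\le\theta\le\pi .$$

The left side is continuous, piecewise smooth, and zero near the origin. Two integrations by parts give $w_k=O(k^{-2})$. Multiplying the expansion by $s$ shows that $f=\sum_kc_k\cos k\theta$, and hence $w_0=1$.

This trace is stable. On any problem and for $r\ne0$, the quantity $r'E_0[z_t(\phi_{t+1}-\phi_t)']r$ is the negative of the integral of $f$ against the spectral density of $r'\phi_t$. That density is analytic and not identically zero, so the matrix is negative definite.

Because $f$ vanishes near zero, equality holds in (11). As $b\to0$, the substitution $\theta=bx$ gives

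$$V\sim\frac{2b}\pi\int_0^\infty\min(1,x^{-4})\,dx=\frac{8b}{3\pi},\qquad M\sim\frac2{\pi b}\int_1^\infty(x^{-2}-x^{-4})\,dx=\frac4{3\pi b}.$$

Their product tends to $32/(9\pi^2)$. **q.e.d.**

## 7 Conclusion

Among stochastic approximation rules that see a finite window of one trajectory, average cost TD(0) uses the smallest possible number of adapted quantities. Its one extra scalar does work that otherwise requires a window proportional to the mixing time. Freezing the scalar introduces an error that a better stable linear trace cannot remove.

The hypotheses behind the lower bound can be seen to matter.

1. A second independent trajectory $\hat i_t$ removes the obstruction, as in the approach of Tian et al. (2026). The eligibility vector $\phi(i_t)-\phi(\hat i_t)$ gives the mean field of TD(0) with the correct average cost.

2. For reversible chains, a window of two transitions suffices. With $q(x)=(1-x)^2$, the matrix in (8) is $-\overline\Phi'D(I-P)^2\overline\Phi$, which is negative definite.

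3. If $\mu^*$ is known exactly, TD(0) with $\mu=\mu^*$ solves every exact problem. Theorem 1 shows that no positive tolerance can replace exact knowledge.

Theorems 2, 4, and 5 concern mean fields, whereas Theorems 1(b) and 3 concern the iterates themselves. We have not treated rules that vary with time, rules that read state labels, or nonlinear rules with unbounded memory. The best constant in the relation between window length and mixing time remains open.
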